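# A Short Proof that Training Cascade Neural Nets Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a cascade of linear threshold units to boolean examples. Lin and Vitter proved that it is $\mathcal{NP}$-complete for two units, by a reduction from Blum and Rivest's problem of learning an intersection of two halfspaces. We give a short, self-contained proof that starts from SET SPLITTING. The training set contains two identically labeled copies of the instance, and the sign of a single weight selects a copy from which a splitting can be read off. The same idea proves that training is $\mathcal{NP}$-complete for every fixed number $k \geq 2$ of units, as Lin and Vitter conjectured.

## 1 Introduction

A single threshold unit can be trained in polynomial time by linear programming. The main theorem of Lin and Vitter [1991] is that giving this unit one more input, computed by a hidden threshold unit, makes training $\mathcal{NP}$-complete. The resulting architecture is called a 2-cascade neural net. In this paper we give a simpler proof of their theorem in its original form, with boolean inputs and unrestricted real weights.

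The earlier proof has two stages. First, Blum and Rivest [1988] reduce SET SPLITTING to the problem of separating examples by an intersection of two halfspaces. Second, Lin and Vitter reduce that problem to cascade training. They append two bits to each example, keeping its label for the suffix 00, labeling it negative for 01 and 10, and labeling it positive for 11. Most of their work goes into recovering two halfspaces from the suffix 00. After setting aside a linearly separable case, they argue by contradiction, following two examples through all four suffixes to determine the signs of four weights.

We borrow the encoding of sets from Blum and Rivest, along with the reason why one halfspace cannot handle a whole set. We borrow the two extra bits from Lin and Vitter, along with the use of a heavy edge to compute a conjunction. Our change is to *keep the original labels for the suffix* 11 *as well*. We can then choose between the suffixes 00 and 11 after seeing the net. This replaces the case analysis by one inequality, and the intermediate problem is no longer needed.

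Training is known to be hard for several other small architectures; see, for example, [DasGupta et al 1995] for a continuous activation function and [Kuhlmann 2000] for two-layer nets. The particular difficulty with cascades is that the output node also reads the inputs directly. We know of no earlier simplification of Lin and Vitter's proof, and no earlier proof of their conjecture on longer cascades.

Section 2 gives the definitions and two elementary lemmas. Section 3 proves the main theorem. Section 4, which is not needed for the main theorem, proves the conjecture.

## 2 The Cascade Neural Net Model

We write $[Q]$ for 1 if the statement $Q$ is true and for 0 if it is false.

**Definition 1** A *$k$-cascade neural net* on a boolean input vector $\vec y$ consists of the nodes

$$N_1(\vec y) = [L_1(\vec y) \geq 0], \qquad N_i(\vec y) = [L_i(\vec y) + g_{i-1}N_{i-1}(\vec y) \geq 0] \quad (2 \leq i \leq k),$$

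where the $L_i$ are real affine functions and the $g_i$ are real numbers. Its output is $N_k$.

For each fixed $k \geq 2$ we have the following problem:

**$k$-CASCADE NEURAL NET TRAINING**
*Instance:* A set of boolean vectors of a common length, each labeled positive or negative.
*Question:* Is some $k$-cascade net *consistent* with the labels, that is, does it output 1 on the positive examples and 0 on the negative ones?

We may always assume that $g_{k-1} \geq 0$. Indeed, on a finite domain the complement of a threshold unit $[L \geq 0]$ is the threshold unit $[-L-\eta \geq 0]$, for small $\eta > 0$. If $g_{k-1} < 0$, we complement $N_{k-1}$, add $g_{k-1}$ to $L_k$, and reverse the sign of $g_{k-1}$. The output does not change.

The first lemma says that if $L_k$ does not account for a difference in outputs, then the last hidden unit must.

**Lemma 1** *Suppose $g_{k-1} \geq 0$. If $N_k(\vec y) = 1$, $N_k(\vec y\,') = 0$, and $L_k(\vec y) \leq L_k(\vec y\,')$, then $N_{k-1}(\vec y) = 1$ and $N_{k-1}(\vec y\,') = 0$.*

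*Proof:* We have $g_{k-1}N_{k-1}(\vec y) \geq -L_k(\vec y) \geq -L_k(\vec y\,') > g_{k-1}N_{k-1}(\vec y\,')$. □

The second lemma is standard.

**Lemma 2** *$k$-CASCADE NEURAL NET TRAINING is in $\mathcal{NP}$.*

*Proof:* Guess the value of every hidden unit on every example; the labels prescribe the values of $N_k$. A net takes all these values if and only if its coefficients satisfy a system of homogeneous linear inequalities, one for each node and example. By scaling, we can replace each "$<0$" by "$\leq -1$". Feasibility of a rational system of linear inequalities can be decided in polynomial time [Khachiyan 1979]. □

## 3 Two-Node Cascades and Set Splitting

Our reduction starts from a classical problem, listed as SP4 in [Garey and Johnson 1979]:

**SET SPLITTING**
*Instance:* A collection $\mathcal C$ of subsets of $\{1,\ldots,n\}$, each of size 2 or 3.
*Question:* Can $1,\ldots,n$ be colored with two colors so that no set in $\mathcal C$ is monochromatic?

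**Theorem 1** [Lovász 1973] *SET SPLITTING is $\mathcal{NP}$-complete.*

We now prove the theorem of Lin and Vitter:

**Theorem 2** *2-CASCADE NEURAL NET TRAINING is $\mathcal{NP}$-complete.*

*Proof:* By Lemma 2 it suffices to reduce SET SPLITTING to the training problem. Let $\vec e_1,\ldots,\vec e_n$ be the unit vectors, let $\vec e_C = \sum_{i\in C}\vec e_i$, and put

$$P = \{\vec 0\} \cup \{\vec e_C \mid C \in \mathcal C\}.$$

The examples are the vectors $(\vec x,s,t)$ with $\vec x \in P \cup \{\vec e_1,\ldots,\vec e_n\}$ and $s,t \in \{0,1\}$, labeled by the rule

$$(\vec x,s,t) \text{ is positive} \iff \vec x \in P \text{ and } s = t.$$

They can be listed in polynomial time. We show that $\mathcal C$ can be split if and only if some 2-cascade net is consistent with them.

($\Longrightarrow$) Take a splitting into red and blue. Let $r$ and $b$ count the 1s of $\vec x$ in red and blue positions, and put $u = 2r-b$ and $v = 2b-r$. On $P$ we have $0 \leq u,v \leq 3$, and on each $\vec e_i$ we have $\{u,v\} = \{2,-1\}$. Define

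$$N_1 = [u + 4(s-t) \geq 0], \qquad N_2 = [v - 4(s-t) + 8N_1 \geq 8].$$

On every example $v-4(s-t) \leq 7$, so $N_2 = 1$ exactly when $-u \leq 4(s-t) \leq v$. This holds exactly when $s=t$ and $\vec x \in P$.

($\Longleftarrow$) Take a consistent net with $g_1 \geq 0$. Let $c = 0$ if the weight of $s$ in $L_2$ is nonnegative, and let $c=1$ otherwise. For $\vec x \in P$, flipping $s$ turns the positive example $(\vec x,c,c)$ into a negative example without decreasing $L_2$. By Lemma 1,

$$N_1(\vec x,c,c) = 1 \quad \text{for all } \vec x \in P. \tag{1}$$

Give each element $i$ the color $N_1(\vec e_i,c,c)$. Suppose some $C \in \mathcal C$ is monochromatic, and consider the affine function

$$A(\vec x) = \begin{cases} L_1(\vec x,c,c) & \text{if } C \text{ has color } 0;\\ L_2(\vec x,c,c)+g_1 & \text{if } C \text{ has color } 1.\end{cases}$$

We have $A \geq 0$ on $P$, since by (1) and consistency both nodes output 1 on $(\vec x,c,c)$ for $\vec x \in P$. We also have $A(\vec e_i) < 0$ for all $i \in C$: for color 0 this is the definition of the color, and for color 1 it holds because $(\vec e_i,c,c)$ is a negative example. But every affine function satisfies

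$$\sum_{i\in C} A(\vec e_i) = A(\vec e_C) + (|C|-1)\,A(\vec 0).$$

The left side is negative and the right side is nonnegative, a contradiction. Hence the coloring splits $\mathcal C$. □

## 4 Longer Cascades

Lemma 1 can also force the last hidden unit to reproduce an entire training set, which lets us add one node at a time. This proves Conjecture 1 of [Lin and Vitter 1991]:

**Theorem 3** *$k$-CASCADE NEURAL NET TRAINING is $\mathcal{NP}$-complete for every fixed $k \geq 2$.*

*Proof:* By Lemma 2 and Theorem 2, it suffices to reduce the problem for $k$ nodes to the problem for $k+1$ nodes. Given a training set $S$, let $T$ consist of the vectors $(\vec x,\vec z)$, where $\vec x$ is an example in $S$, $\vec z \in \{0,1\}^7$, and the number $|\vec z|$ of 1s in $\vec z$ is at most 4. The labels are as follows:

| Number of 1s in $\vec z$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Label of $(\vec x,\vec z)$ | $-$ | $+$ | label of $\vec x$ | $-$ | $+$ |

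The set $T$ has $99|S|$ examples and can be listed in polynomial time.

($\Longrightarrow$) Take a $k$-cascade net consistent with $S$. Let $N_1,\ldots,N_{k-1}$ ignore $\vec z$, and add $M(2-|\vec z|)$ to $L_k$. For large enough $M$, the node $N_k$ outputs 1 when $|\vec z| < 2$, its former value when $|\vec z| = 2$, and 0 when $|\vec z| > 2$. The new output node

$$N_{k+1} = [\,|\vec z| + 3N_k \geq 4\,]$$

then agrees with all five columns of the table.

($\Longleftarrow$) Take a $(k+1)$-cascade net consistent with $T$, with $g_k \geq 0$. Among the seven weights of $\vec z$ in $L_{k+1}$, choose four that are all nonnegative or all negative. For $0 \leq j \leq 4$, let $\vec z_j$ have 1s in the first $j$ of these four positions and 0s elsewhere. Put $(p,q) = (1,3)$ if the four weights are nonnegative, and $(p,q) = (4,0)$ if they are negative. For every $\vec x$ in $S$, the example $(\vec x,\vec z_p)$ is positive, the example $(\vec x,\vec z_q)$ is negative, and

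$$L_{k+1}(\vec x,\vec z_p) \leq L_{k+1}(\vec x,\vec z_2) \leq L_{k+1}(\vec x,\vec z_q).$$

If $\vec x$ is positive, Lemma 1 and the right inequality give $N_k(\vec x,\vec z_2) = 1$. If $\vec x$ is negative, Lemma 1 and the left inequality give $N_k(\vec x,\vec z_2) = 0$. Fixing $\vec z = \vec z_2$ in $N_1,\ldots,N_k$ therefore yields a $k$-cascade net consistent with $S$. □

## 5 Conclusions

Both reductions place several copies of a hard instance in the training set, so that whatever weights the output node has, it must rely on the last hidden unit for one of the copies. For two nodes the resulting instances are very restricted: each example has at most five 1s, and if any net is consistent, then so is one whose weights and thresholds are integers of magnitude at most 8.

The induction in Section 4 uses the fact that the output node reads only one hidden unit. It does not apply as it stands to nets of three or more nodes in which every node reads all earlier nodes.
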